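\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.2cm]{geometry}
\usepackage{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{fact}[theorem]{Fact}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\renewcommand{\labelenumi}{(\roman{enumi})}
\newcommand{\HH}{\mathcal H}
\newcommand{\RR}{\mathbb R}
\newcommand{\Pro}{\operatorname{P}}
\newcommand{\Id}{\operatorname{Id}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\innp}[1]{\langle#1\rangle}

\title{\sffamily Best approximation from polyhedra\\ by compositions of projections onto halfspaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

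\begin{document}
\maketitle

\begin{abstract}
\noindent
Cyclic projections onto halfspaces generally miss the nearest point of the intersection, even when there are only two halfspaces. We show that, for every polyhedron, the nearest point is nevertheless the limit of a linearly convergent product of halfspace projections. The halfspaces are the same for all starting points in a given bounded set, and no correction terms are used. We characterize the systems for which translates of the given halfspaces suffice. We then prove that exponentially many normal directions are necessary in general. This holds for a system of $m$ inequalities in $\RR^m$ with polynomial condition number, at inverse polynomial accuracy, however many projections are performed. Dykstra's algorithm solves the same problem with polynomially many projections.
\end{abstract}

\section{Introduction}

In all that follows,
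\[
\boxed{\ \HH\text{ is a real Hilbert space with inner product }\innp{\cdot,\cdot}\text{ and norm }\norm{\cdot}.\ }
\]
Let $I:=\{1,\dots,m\}$. For $i\in I$, fix a unit vector $u_i\in\HH$ and a number $\eta_i$, and put
\[
\boxed{\ y_i(x):=\innp{x,u_i}-\eta_i,\qquad W_i(s):=\{x: y_i(x)\le s\},\qquad C:=\textstyle\bigcap_{i\in I}W_i(0)\ne\varnothing.\ }
\]
A hyperplane constraint is entered as two inequalities.

Ouyang \cite{Ouyang} asked when the projection $\Pro_C$ can be obtained by simply composing projections onto halfspaces and hyperplanes, without the corrections stored by Dykstra's algorithm \cite{Dykstra,Hildreth}. For two halfspaces with independent normals, \cite[Theorem~4.17]{Ouyang} shows that alternating projections converge linearly to $\Pro_Cx$ if $\innp{u_1,u_2}\le0$, and may stop at another feasible point if $\innp{u_1,u_2}>0$. The last section of \cite{Ouyang} leaves open the extension to finitely many sets, and observes that the number of cases in its proofs would grow exponentially.

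We allow the projections to be taken onto other halfspaces than the $W_i(0)$, and ask: \emph{which polyhedral projections are limits of compositions of halfspace projections, and how many halfspaces does this take?} The halfspaces must be chosen before the starting point $x$ is known. Without this rule the problem is trivial, because one suitable supporting halfspace at $\Pro_Cx$ would do.

Our main results are as follows.
\begin{itemize}
\item[\textbf{R1:}] For every polyhedron, cyclic projections onto finitely many supporting halfspaces, shifted outwards by geometrically decreasing amounts, converge linearly to $\Pro_Cx$. Every single projection preserves the nearest point. With two extra scalar variables, ordinary cyclic projections onto a fixed finite family do the same (Theorem~\ref{t:upper}).
\item[\textbf{R2:}] For translates of the given halfspaces there is a dichotomy. Either a geometric schedule converges linearly to $\Pro_C$ near $C$, or no choice of order, outward shifts and relaxations converges to $\Pro_C$ near $C$. We give the exact criterion (Theorem~\ref{t:criterion}). For independent normals with Gram matrix $G$, it asks for a vector $r>0$ with $G_{JJ}^{-1}r_J>0$ for all nonempty $J\subseteq I$ (Theorem~\ref{t:gram}).
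\item[\textbf{R3:}] There are $m$ halfspaces in $\RR^m$, with a Gram matrix of polynomial condition number, for which accuracy $m^{-21}$ requires $e^{cm}$ different normal directions. For exact convergence, the bound persists with any number of extra variables (Theorem~\ref{t:lower}). Exact projections onto blocks of up to $c'm/\log m$ halfspaces do not remove the exponential cost (Corollary~\ref{c:blocks}).
\item[\textbf{R4:}] On the same polyhedra, polynomially many projections give inverse polynomial accuracy once one additional vector may be stored (Section~\ref{s:memory}).
\end{itemize}
Thus an exponential growth, which in \cite{Ouyang} is a difficulty of the proofs, is inherent in the method.

Preservation of the nearest point together with linear decrease of the distance is the defining feature of the best approximation mappings of Bauschke, Ouyang and Wang \cite{BOW}; R1 is a nonstationary version of it. Other special cases in which alternating projections find the nearest point appear in \cite{BBHK}. Nonnegative combinations of constraints \cite{YM} and vanishing inward shifts \cite{DI} have been used for feasibility problems. The vectors $r$ in R2 are the $n$-step vectors that Pang and Chandrasekaran \cite{PC} introduced for pivoting methods. Adly, Bourdin and Caubet \cite[Appendix~A]{ABC} rule out a closed formula for the proximal mapping of a sum that is independent of the summands; in R3, the composition may depend on the polyhedron in any way. Finally, networks of nonexpansive residual layers, which include halfspace projections, approximate all nonexpansive maps when width and depth are unrestricted \cite{MFS}. That density theorem gives neither exact limits nor lower bounds.

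Section~\ref{s:aux} contains preliminaries. Sections~\ref{s:upper}--\ref{s:memory} prove R1--R4 in this order.

We write $d_C$ for the distance to $C$ and $\sigma_C(a):=\sup_{z\in C}\innp{a,z}$. For $J\subseteq I$, $K_J$ is the set of nonnegative combinations of $(u_j)_{j\in J}$, with $K_\varnothing=\{0\}$. The \emph{active set} of $z\in C$ is $I(z):=\{i:y_i(z)=0\}$. We put $U\lambda:=\sum_i\lambda_iu_i$ and $G:=U^*U$. Inequalities between vectors are read entrywise, and $s_+:=\max\{s,0\}$.

\section{Auxiliary results}\label{s:aux}

\subsection*{Polyhedra and multipliers}

The set $C$ is a cylinder over a polyhedron in the span of the $u_i$, so finite-dimensional polyhedral theory applies. The Karush--Kuhn--Tucker conditions say that, for $z\in C$,
\begin{equation}\label{e:kkt}
z=\Pro_Cx\quad\Longleftrightarrow\quad x-z\in K_{I(z)}.
\end{equation}
A \emph{multiplier} for $x$ is a vector $\lambda\ge0$, supported in $I(\Pro_Cx)$, with $x-\Pro_Cx=U\lambda$. The index $i$ is \emph{binding} for $x$ if some multiplier has $\lambda_i>0$.

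The multipliers are the dual solutions of the linear program $\max_{z'\in C}\innp{x-\Pro_Cx,z'}$. Strict complementarity therefore takes the following form.

\begin{fact}\label{f:strict}{\rm\cite[Section~7.9]{Schrijver}}
Let $z=\Pro_Cx$. The index $i$ is not binding for $x$ if and only if there is $z'\in C$ with $\innp{x-z,z'-z}=0$ and $y_i(z')<0$.
\end{fact}

\begin{lemma}\label{l:segment}
If $i$ is binding for $x-su_i$ for every $s\in[0,s_0[$, then $\Pro_C(x-s_0u_i)=\Pro_Cx$.
\end{lemma}
\begin{proof}
By \eqref{e:kkt}, the continuous map $s\mapsto\Pro_C(x-su_i)$ is constant on a right neighborhood of each point of $[0,s_0[$.
\end{proof}

\begin{fact}\label{f:hoffman}{\rm\cite{Hoffman}}
There is $\kappa\ge1$, depending only on $u_1,\dots,u_m$, such that $d_D\le\kappa\max_i d_{W_i(s_i)}$ whenever $D=\bigcap_iW_i(s_i)$ is nonempty.
\end{fact}

We fix this $\kappa$, set $q:=(1-1/(m\kappa^2))^{1/2}$, and recall a standard consequence.

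\begin{lemma}\label{l:sweep}
For such $D$, the operator $Q:=\Pro_{W_m(s_m)}\cdots\Pro_{W_1(s_1)}$ satisfies $d_D(Qx)\le q\,d_D(x)$.
\end{lemma}
\begin{proof}
Let $S$ be the total length of the $m$ moves. Each move lowers $d_D^2$ by at least its squared length, so $d_D(Qx)^2\le d_D(x)^2-S^2/m$. Every $W_i(s_i)$ is within distance $S$ of $x$, so $d_D(x)\le\kappa S$.
\end{proof}

\subsection*{Steps and rigid pairs}

\begin{definition}
A \emph{step} is an operator
\[
R=\Id+\sum_{j}\lambda_j(\Pro_{S_j}-\Id),\qquad \lambda_j>0,\quad\sum_j\lambda_j<2,
\]
where the finitely many $S_j$ are closed halfspaces or hyperplanes. Its \emph{margin} is $2-\sum_j\lambda_j$, and its \emph{normals} are the unit normals of the $S_j$. A sequence of steps $(R_k)$ \emph{computes $\Pro_C$ on $X$} if $R_k\cdots R_1x\to\Pro_Cx$ for all $x\in X$.
\end{definition}

A single projection is a step of margin $1$. Relaxed, simultaneous and block-iterative projections with prescribed parameters are steps too. We can write $\Pro_{S_j}x=x-\varphi_j(\innp{a_j,x})a_j$, where $\norm{a_j}=1$ and $\varphi_j(s)$ has the form $(s-\eta)_+$ or $s-\eta$. Each $\varphi_j$ is convex, nondecreasing and $1$-Lipschitz.

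\begin{lemma}\label{l:loss}
Let $R$ have margin at least $\tau>0$. For $x,x'\in\HH$, put $h_j:=\innp{a_j,x-x'}$ and $\delta_j:=\varphi_j(\innp{a_j,x})-\varphi_j(\innp{a_j,x'})$. Then $h_j\delta_j\ge0$ and
\[
\norm{x-x'}^2-\norm{Rx-Rx'}^2\ge\tau\sum_j\lambda_jh_j\delta_j .
\]
\end{lemma}
\begin{proof}
We have $\delta_j^2\le h_j\delta_j$. The left side equals $2\sum\lambda_jh_j\delta_j-\norm{\sum\lambda_j\delta_ja_j}^2$, and the last squared norm is at most $(\sum\lambda_j)\sum\lambda_j\delta_j^2$.
\end{proof}

Call $(x,x')$ a \emph{rigid pair} if $\Pro_Cx-\Pro_Cx'=x-x'$. Steps are nonexpansive, so lost distance is never regained. Hence
\begin{equation}\label{e:rigid}
\text{a sequence that computes $\Pro_C$ on a rigid pair preserves its distance at every step.}
\end{equation}

\section{Projection onto an arbitrary polyhedron}\label{s:upper}

For a unit vector $a\in K_I$, set
\[
\omega(a):=\min\{d_{K_J}(a): J\subseteq I,\ a\notin K_J\}\in\left]0,1\right].
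\]

\begin{lemma}\label{l:cap}
If $v\in K_J$ and $\norm{v-a}<\omega(a)/2$, then $a\in K_J$, and $v-sa\in K_J$ for all $s\in[0,\frac12]$.
\end{lemma}
\begin{proof}
The definition of $\omega$ gives $a\in K_J$. It remains to show that $2v-a\in K_J$. Suppose not, and let $w\ne a$ be the last point of the segment $[a,2v-a]$ in $K_J$. Some inequality defining $K_J$ is tight at $w$ and violated beyond $w$, so it is strict at $a$. It exposes a face of $K_J$ that contains $w$ but not $a$. This face has the form $K_{J'}$, which contradicts $\norm{w-a}<\omega(a)$.
\end{proof}

The unit vectors of $K_I$ form a compact set. We may therefore choose unit vectors $a_1,\dots,a_N\in K_I$ such that
\begin{equation}\label{e:cover}
\text{every unit vector $v\in K_I$ satisfies $\norm{v-a_j}<\omega(a_j)/4$ for some $j$.}
\end{equation}
Define
\[
\gamma_j:=1-\frac{\omega(a_j)^2}{8},\qquad\theta:=1-\min_j\frac{\omega(a_j)^2}{32},\qquad V_j(\rho):=\{x:\innp{a_j,x}\le\sigma_C(a_j)+\gamma_j\rho\}.
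\]

\begin{lemma}\label{l:round}
Let $0<\rho_0\le\dots\le\rho_N$ and $d_C(x_0)\le\rho_0$. Suppose that, for $j=1,\dots,N$,
\[
x_j=x_{j-1}-s_ja_j\in V_j(\rho_j),\qquad 0\le s_j\le d_{V_j(\rho_{j-1})}(x_{j-1}).
\]
Then $\Pro_Cx_j=\Pro_Cx_0$ for all $j$, and $d_C(x_N)\le\theta\rho_N$.
\end{lemma}
\begin{proof}
Put $z:=\Pro_Cx_0$, $K:=K_{I(z)}$ and $v_j:=x_j-z$. We prove by induction that
\begin{equation}\label{e:ind}
v_j\in K\quad\text{and}\quad\norm{v_j}\le\norm{v_{j-1}}-s_j/2 .
\end{equation}
We may assume $s_j>0$. Write $v=v_{j-1}$ and $\rho=\rho_{j-1}$, so that $\norm v\le\rho$. Then
\[
\innp{a_j,v}\ge\innp{a_j,x_{j-1}}-\sigma_C(a_j)\ge\gamma_j\rho+s_j .
\]
It follows that $s_j\le\rho/8$ and $\norm{v/\rho-a_j}^2<2-2\gamma_j=\omega(a_j)^2/4$. Lemma~\ref{l:cap} gives $v_j\in K$. Moreover,
\[
\norm{v_j}^2\le\norm v^2-2s_j\gamma_j\rho\le\norm v^2-s_j\norm v\le(\norm v-s_j/2)^2 .
\]
This proves \eqref{e:ind}, and \eqref{e:kkt} yields $\Pro_Cx_j=z$.

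For the last assertion we may assume $v_0\ne0$. Choose $j$ for $v_0/\norm{v_0}$ by \eqref{e:cover}, and put $e:=\omega(a_j)^2/32$ and $S:=\sum_is_i$. Then $\innp{a_j,v_0}\ge(1-e)\norm{v_0}$. Also $a_j\in K$, so $\sigma_C(a_j)=\innp{a_j,z}$. Thus $x_j\in V_j(\rho_j)$ gives $\innp{a_j,v_j}\le(1-4e)\rho_N$. Since $\norm{v_j-v_0}\le S$, we obtain $\norm{v_0}-S\le(1-3e)\rho_N$. By \eqref{e:ind},
\[
\norm{v_N}\le\tfrac12\norm{v_0}+\tfrac12(\norm{v_0}-S)\le(1-\tfrac32e)\rho_N\le\theta\rho_N.\qedhere
\]
\end{proof}

\begin{theorem}\label{t:upper}
Let $\rho>0$ and $d_C(x)\le\rho$.
\begin{enumerate}
\item Put $x_0:=x$ and $x_{k+1}:=\Pro_{V_N(\theta^k\rho)}\cdots\Pro_{V_1(\theta^k\rho)}x_k$. Every projection in this process preserves the nearest point in $C$, and
\[
\norm{x_k-\Pro_Cx}\le\theta^k\rho\qquad(k\ge0).
\]
\item There are $N$ halfspaces and two hyperplanes in $\HH\times\RR^2$, independent of $x$ and $\rho$, such that the composition $T$ of their projections satisfies
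\[
\norm{T^k(x,\rho,0)-(\Pro_Cx,0,0)}^2\le2\Big(\frac{1+\theta^2}{2}\Big)^k\rho^2\qquad(k\ge0).
\]
\end{enumerate}
\end{theorem}
\begin{proof}
(i): Apply Lemma~\ref{l:round} to each sweep, with all $\rho_j$ equal to $\theta^k\rho$.

(ii): Take the halfspaces $\{(x',\xi,\xi'):\innp{a_j,x'}-\gamma_j\xi\le\sigma_C(a_j)\}$. Follow them by $\HH\times\RR(\sqrt\theta,\sqrt{1-\theta})$ and then by $\HH\times\RR(1,0)$. The $j$-th projection maps $(x',\xi,0)$ to $(x'-sa_j,\xi+\gamma_js,0)$, where $s=d_{V_j(\xi)}(x')/(1+\gamma_j^2)$. The last two projections together replace $\xi$ by $\theta\xi$. By Lemma~\ref{l:round}, $T$ preserves both $\Pro_Cx'$ and the inequality $d_C(x')\le\xi$.

All $N+2$ sets contain $(\Pro_Cx,0,0)$, so the squared distance to this point never increases. Just before the last two projections it equals $d_C(x')^2+\xi^2\le2\xi^2$, and they lower it by $(1-\theta^2)\xi^2$. The estimate follows.
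\end{proof}

One may take $\rho=\norm{x-z}$ for any feasible $z\ne x$. Example~\ref{x:two} shows that some bound on the starting point is needed.

\begin{proposition}\label{p:count}
If the $u_i$ are linearly independent and $G$ has condition number $\chi$, then \eqref{e:cover} can be achieved with $N\le(40\sqrt{m\chi})^{m(m+3)}$.
\end{proposition}
\begin{proof}
Choose $b_0,b_1$ with $b_1/b_0=\sqrt{m\chi}$ and $b_0\norm\lambda_\infty\le\norm{U\lambda}\le b_1\norm\lambda_\infty$. Put $M:=40b_1/b_0$ and $h:=M^{-m-2}/b_1$.

Let $v=U\lambda$ be a unit vector with $\lambda\ge0$. For some $t\in\{h,Mh,\dots,M^mh\}$, no $\lambda_i$ lies in $]t,Mt]$. Form $\mu$ by replacing the entries $\lambda_i\le t$ by $0$ and rounding the others up to multiples of $h$. Then $\norm{U\mu-v}\le b_1t\le M^{-2}$, so $a:=U\mu/\norm{U\mu}$ satisfies $\norm{a-v}\le2b_1t$. A cone $K_J$ that does not contain $a$ omits an index with $\mu_i\ge Mt$. Hence $\omega(a)\ge b_0Mt/2=20b_1t$, and $\norm{a-v}<\omega(a)/4$. Each $\mu_i$ takes at most $2+1/(b_0h)\le M^{m+3}$ values.
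\end{proof}

\section{Compositions of projections onto translates of the given halfspaces}

\subsection*{Arbitrary normals}

We now permit only the sets $W_i(s)$ with $s\ge0$. If $J=I(z_0)$ is an active set, the subsystem indexed by $J$ defines a cone $C_J:=\bigcap_{j\in J}W_j(0)$ with apex $z_0$. Dilations about $z_0$ commute with $\Pro_{C_J}$, and they scale the multipliers of this subsystem and the values $(y_j)_{j\in J}$.

\begin{definition}\label{d:blocked}
The index $i$ is \emph{blocked} at $r\in\RR^m_+$ if there are an active set $J\ni i$ and a point $x$ such that
\[
y_j(x)\le r_j\quad(j\in J),\qquad y_i(x)=r_i,
\]
and $i$ is not binding for $x$ in the subsystem $J$. A vector $r>0$ is \emph{admissible} if no index is blocked at $r$.
\end{definition}

\begin{lemma}\label{l:kkm}
For each $i$, the set of $r$ at which $i$ is blocked is closed. If there is no admissible vector, then there is a nonzero $r\ge0$ at which every $i$ with $r_i>0$ is blocked.
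\end{lemma}
\begin{proof}
Fix $J\ni i$. The points for which $i$ is not binding in this subsystem form the union of the polyhedra
\[
\{z\in C_J:y_j(z)=0\text{ for }j\in J'\}+K_{J'},
\]
where $J'$ runs over the active sets of the subsystem that omit $i$. This follows from Fact~\ref{f:strict}; for one inclusion, take $J'$ to be the active set of $(z+z')/2$. Linear images of polyhedra are polyhedra, so the first assertion follows.

Let $\Sigma$ be the standard simplex in $\RR^m$, and let $O_i$ consist of those $r\in\Sigma$ with $r_i>0$ at which $i$ is not blocked. These sets are open in $\Sigma$. If they do not cover $\Sigma$, an uncovered point is the required $r$. If they do, shrink them to a closed cover $A_i\subseteq O_i$. The face of $\Sigma$ with vertex set $J$ is then covered by $(A_i)_{i\in J}$. By the Knaster--Kuratowski--Mazurkiewicz lemma \cite{KKM}, such closed sets have a common point, and that point is admissible.
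\end{proof}

\begin{theorem}\label{t:criterion}
The following are equivalent.
\begin{enumerate}
\item Some sequence of steps that uses only sets $W_i(s)$ with $s\ge0$ computes $\Pro_C$ on a neighborhood of $C$.
\item There is an admissible vector.
\item There are a vector $r>0$ and numbers $\vartheta\in\left]0,1\right[$, $L>0$ and $t_0>0$ with the following property. If $0<t\le t_0$ and $y(x_0)\le tr$, then the iterates
\[
x_{k+1}:=\Pro_{W_m(\vartheta^ktr_m)}\cdots\Pro_{W_1(\vartheta^ktr_1)}x_k
\]
satisfy $\Pro_Cx_k=\Pro_Cx_0$ and $\norm{x_k-\Pro_Cx_0}\le L\vartheta^kt$.
\end{enumerate}
If the hyperplanes $\{y_i=0\}$ have a common point, the restriction $t\le t_0$ can be dropped.
\end{theorem}
\begin{proof}
(iii)$\Rightarrow$(i) is clear.

(i)$\Rightarrow$(ii): Suppose that no vector is admissible, and take $r$ from Lemma~\ref{l:kkm}. For each $i$ with $r_i>0$, take $J=I(z_0)$ and $x$ as in Definition~\ref{d:blocked}. Let $z:=\Pro_{C_J}x$, take $z'\in C_J$ from Fact~\ref{f:strict}, and put $f:=z'-z_0$. Since $C_J$ is a cone with apex $z_0$, we have $\innp{x-z,z_0-z}=0$. Thus
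\[
\innp{u_j,f}\le0\quad(j\in J),\qquad\innp{u_i,f}<0,\qquad\innp{x-z,f}=0,
\]
and so $\Pro_{C_J}(x+f)=z+f$.

Dilate $x$, $x+f$, $z$ and $z+f$ about $z_0$ by a small factor $t>0$, the same for all $i$. The four images satisfy all constraints outside $J$ and lie in the neighborhood in (i). The first two images therefore form a rigid pair $(p_i,p_i')$ for $C$, with
\[
y(p_i)\le tr,\qquad y(p_i')\le tr,\qquad y_i(p_i')<y_i(p_i)=tr_i .
\]
Let $X$ be the set of all these points. Since $p_i\notin C$, some step moves a point of $X$. The first such step uses a set $W_i(s)$ with $0\le s<tr_i$. By Lemma~\ref{l:loss}, it strictly shortens the pair $(p_i,p_i')$. This contradicts \eqref{e:rigid}.

(ii)$\Rightarrow$(iii): Let $r$ be admissible. By Lemma~\ref{l:kkm}, there is $\varepsilon>0$ such that every $r'$ with $r_j\le r_j'\le r_j+\varepsilon$ for all $j$ is admissible. Put $C(t):=\bigcap_jW_j(tr_j)$ and $L:=\kappa(\norm r_\infty+\varepsilon)$. We claim that, for some $t_0>0$ and all $t\in\left]0,t_0\right]$,
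\begin{equation}\label{e:safe}
d_{C(t)}(x)\le\varepsilon t\ \text{ and }\ y_i(x)\ge tr_i\quad\Longrightarrow\quad i\text{ is binding for }x.
\end{equation}

Let $z=\Pro_Cx$. Fact~\ref{f:hoffman} gives $\norm{x-z}\le Lt$, whence $y_i(z)\ge-Lt$. The function $y_i$ attains its maximum on the face $\{z'\in C:I(z')\supseteq I(z)\}$. There are only finitely many such maxima, so for small $t_0$ this maximum must be $0$. Hence some active set $J=I(z_0)$ contains $I(z)\cup\{i\}$. If all the hyperplanes meet, we take $J=I$ without any restriction on $t$.

The point $x$ has the same projection and the same multipliers in the subsystem $J$ as in the whole system. If $i$ were not binding, dilation about $z_0$ by $1/t$ would show that $i$ is blocked at $r'$, where $r_i'=y_i(x)/t$ and $r_j'=r_j+\varepsilon$ for $j\ne i$. This proves \eqref{e:safe}.

Choose $\vartheta<1$ with $q\varepsilon+\kappa(1-\vartheta)\norm r_\infty\le\vartheta\varepsilon$. Consider a sweep with shifts $tr$, starting at a point where $d_{C(t)}\le\varepsilon t$. This inequality persists along all segments of the sweep. By \eqref{e:safe} and Lemma~\ref{l:segment}, the sweep preserves the nearest point in $C$. At its end, Lemma~\ref{l:sweep} and Fact~\ref{f:hoffman} give
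\[
d_{C(\vartheta t)}\le q\varepsilon t+\kappa(1-\vartheta)t\norm r_\infty\le\varepsilon\vartheta t .
\]
By induction, $\Pro_Cx_k=\Pro_Cx_0$ and $d_C(x_k)\le L\vartheta^kt$.
\end{proof}

\subsection*{The normals are linearly independent}

\begin{theorem}\label{t:gram}
Suppose that $u_1,\dots,u_m$ are linearly independent. Then $r>0$ is admissible if and only if $G_{JJ}^{-1}r_J>0$ for every nonempty $J\subseteq I$.
\end{theorem}
\begin{proof}
Here $y$ maps $\HH$ onto $\RR^m$, every subset of $I$ is an active set, and multipliers are unique. Since $y(z+U\lambda)=y(z)+G\lambda$, the index $i$ is blocked at $r$ if and only if there is $\lambda\ge0$ with
\begin{equation}\label{e:witness}
\lambda_i=0,\qquad(G\lambda)_i\ge r_i,\qquad(G\lambda)_j\le r_j\ \text{ whenever }\lambda_j>0 .
\end{equation}
For $i\notin J'$ and $J=J'\cup\{i\}$, the Schur complement formula gives
\begin{equation}\label{e:schur}
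(G_{JJ}^{-1}r_J)_i>0\quad\Longleftrightarrow\quad G_{iJ'}G_{J'J'}^{-1}r_{J'}<r_i .
\end{equation}

Suppose that $r$ is admissible, and use induction on $|J|$. Given $i\in J$, let $\lambda$ equal $G_{J'J'}^{-1}r_{J'}>0$ on $J'=J\smallsetminus\{i\}$ and $0$ elsewhere. Since \eqref{e:witness} fails, \eqref{e:schur} gives $(G_{JJ}^{-1}r_J)_i>0$.

Suppose next that $i$ is blocked. Choose a solution of \eqref{e:witness} with minimal support $J'$; it is nonempty because $r_i>0$. The polyhedron $\{\mu\in\RR_+^{J'}:G_{J'J'}\mu\le r_{J'}\}$ is bounded because $G$ is positive definite. Maximize $G_{iJ'}\mu$ at a vertex $\mu$. This vertex also solves \eqref{e:witness}, so $\mu>0$ by minimality. Being a vertex, it satisfies $G_{J'J'}\mu=r_{J'}$. Thus both sides of \eqref{e:schur} are false.
\end{proof}

By \cite{PC,ML}, such a vector $r$ exists exactly when $G$ is a hidden Minkowski matrix. For $m=2$, the vector $r=(1,1)$ always works. In the case where alternating projections fail in \cite{Ouyang}, there is a particularly simple schedule.

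\begin{example}\label{x:two}
Let $m=2$, $\gamma:=\innp{u_1,u_2}\in\left]0,1\right[$ and $\rho>0$, and suppose that $y(x_0)\le(\rho,\rho)$. Project successively onto
\[
W_1(\gamma\rho),\quad W_2(\gamma^2\rho),\quad W_1(\gamma^3\rho),\quad W_2(\gamma^4\rho),\ \dots
\]
If one index $i$ is not binding and $j$ is the other, then $y_i\le\gamma(y_j)_+$. Neither $y_1$ nor $y_2$ increases during the process, so Lemma~\ref{l:segment} applies to every projection. For the multiplier $\lambda$ we have $d_C^2=\innp{\lambda,y}$ and $\norm\lambda\le d_C$. Hence the $k$-th point is within $\sqrt2\,\gamma^{k-1}\rho$ of $\Pro_Cx_0$.

No sequence of steps computes this $\Pro_C$ on all of $\HH$. Indeed, $C$ has interior points and all pairs in $C$ are rigid. By \eqref{e:rigid} and Lemma~\ref{l:loss}, any set $S$ in the first step is a halfspace containing $C$. Its normal is $a=c_1u_1+c_2u_2$ with $c_1,c_2\ge0$ and, say, $c_2>0$. Take $z,z'$ with $y(z)=(0,0)$ and $y(z')=(0,-1)$. Since $\innp{a,u_1}>0$, the step shortens the rigid pair $(z+su_1,z'+su_1)$ for large $s$.
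\end{example}

\section{An exponential lower bound}

The proof has two parts. First, a finite test set stays almost undeformed if, in every available direction, its highest points belong to rigid pairs that are not horizontal. Second, we construct one polyhedron that has such a test set for every family of at most $e^{cm}$ directions.

\subsection*{Test sets}

\begin{lemma}\label{l:test}
Let $X\subset\HH$ be finite with diameter at most $\Delta$, let $\mathcal P\subseteq X\times X$, let $\mathcal A$ be a symmetric set of unit vectors, and let $b>0$. Assume that
\begin{equation}\label{e:top}
\begin{gathered}
\text{whenever $a\in\mathcal A$, $x\in X$ and $\innp{a,x}\ge\textstyle\max_X\innp{a,\cdot}-b$,}\\
\text{there is $(x,x')\in\mathcal P$ with $|\innp{a,x-x'}|\ge2b$.}
\end{gathered}
\end{equation}
Let $T$ be a composition of steps with normals in $\mathcal A$ and margins at least $\tau$. Put
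\[
E(T):=\sum_{(x,x')\in\mathcal P}\big(\norm{x-x'}^2-\norm{Tx-Tx'}^2\big),\qquad D(T):=\max_{x,x'\in X}\norm{(Tx-Tx')-(x-x')}.
\]
If $E(T)\le\tau b^3/\Delta$, then $D(T)\le\Delta E(T)/(\tau b^2)\le b$.
\end{lemma}
\begin{proof}
We use induction on the number of steps, the case $T=\Id$ being trivial. Let $T=RT'$. Since $E(T')\le E(T)$, the conclusion holds for $T'$.

Consider the $j$-th set in $R$, and choose $x\in X$ maximizing $\innp{a_j,T'x}$. Because $D(T')\le b$, condition \eqref{e:top} applies to $x$. Its partner $x'$ satisfies $|\innp{a_j,T'x-T'x'}|\ge b$, so maximality gives
\[
b\le h_j:=\innp{a_j,T'x-T'x'}\le\Delta .
\]
Put $s:=\innp{a_j,T'x}$ and $\delta_j:=\varphi_j(s)-\varphi_j(s-h_j)$. All values of $\innp{a_j,T'\cdot}$ on $X$ lie in $[s-\Delta,s]$. As $\varphi_j$ is convex and nondecreasing, the oscillation of $\varphi_j(\innp{a_j,T'\cdot})$ on $X$ is at most
\begin{equation}\label{e:osc}
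\varphi_j(s)-\varphi_j(s-\Delta)\le\frac{\Delta}{h_j}\,\delta_j\le\frac{\Delta}{b^2}\,h_j\delta_j .
\end{equation}
Therefore $D(T)\le D(T')+\Delta b^{-2}\sum_j\lambda_jh_j\delta_j$. On the other hand, sum Lemma~\ref{l:loss} over the images under $T'$ of the pairs in $\mathcal P$, and keep for each $j$ only the pair chosen above. This gives $E(T)\ge E(T')+\tau\sum_j\lambda_jh_j\delta_j$ and completes the induction.
\end{proof}

\subsection*{The polyhedron}

\begin{fact}\label{f:prob}
\begin{enumerate}
\item {\rm\cite[Theorem~II.13]{DS}} Let $k\le n$ and $t>0$. The singular values of an $n\times k$ matrix with independent standard Gaussian entries lie within $\sqrt k+t$ of $\sqrt n$, with probability at least $1-2e^{-t^2/2}$.
\item {\rm\cite[Chapters~12 and 13]{DGL}} Take $p>2(d+1)$ independent samples from a distribution on $\RR^d$. With probability at least $1-8(ep/(d+1))^{d+1}e^{-p\varepsilon^2/32}$, the empirical and true probabilities of every halfspace differ by at most $\varepsilon$.
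\end{enumerate}
\end{fact}

\begin{lemma}\label{l:frame}
There are absolute constants $c_0,\beta>0$ such that, for all large $p$, there are integers $c_0p\le k\le n\le p/4$ and matrices $A,B\in\RR^{n\times p}$ with the following properties.
\begin{enumerate}
\item $\norm A\le2$ and $\norm B\le2$.
\item $\norm{A\xi}\ge\beta\norm\xi$ whenever $\xi$ has at most $k$ nonzero entries.
\item For every $J\subseteq\{1,\dots,p\}$ with $|J|\ge2p/3$ and every unit vector $v\in\RR^n$, there is $\lambda\ge0$, supported in $J$, with $A\lambda=0$, $B\lambda=v$ and $\norm\lambda\le4\sqrt p$.
\end{enumerate}
\end{lemma}
\begin{proof}
Put $n:=\lfloor p/K\rfloor$, where $K\ge4$ is a large constant. Let $g_1,\dots,g_p$ be independent standard Gaussian vectors in $\RR^{2n}$, and define $A,B$ by $(Ae_i,Be_i)=g_i/\sqrt p$. We show that each property holds with probability tending to $1$.

For a unit vector $w$, the event $\innp{g_i,w}\ge\frac14$ has probability greater than $\frac25$. Apply Fact~\ref{f:prob}(ii) with $\varepsilon=\frac1{15}$ and $K$ large. Then, for every $w$, this event occurs for more than $p/3$ indices. Consequently, the convex hull of $(g_i)_{i\in J}$ contains the ball of radius $\frac14$ about $0$ whenever $|J|\ge2p/3$. Write $(0,v/4)$ as a convex combination and multiply its coefficients by $4\sqrt p$. This gives (iii).

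Fact~\ref{f:prob}(i), applied to the transposes with $t=\sqrt n$, gives (i). Finally, put $k:=\lceil c_0p\rceil$, with $c_0$ so small that $k\le n/16$ and $\binom pke^{-n/32}\to0$. Apply Fact~\ref{f:prob}(i) with $t=\sqrt n/4$ to every choice of $k$ columns. This gives (ii) with $\beta=1/(3\sqrt K)$.
\end{proof}

From now on $m=2p$ is large, and all constants in $O(\cdot)$ are absolute. In $\RR^n\times\RR^n\times\RR^m$, define
\[
w_i:=\Big(Ae_i,\ \frac{Be_i}m,\ \frac{e_i}{m^3}\Big),\qquad w_{p+i}:=\Big(\frac{Be_i}m,\ Ae_i,\ \frac{e_{p+i}}{m^3}\Big)\qquad(1\le i\le p).
\]
Then $\beta\le\norm{w_i}\le3$ and
\begin{equation}\label{e:cond}
m^{-3}\norm\xi\le\Big\lVert\sum_i\xi_iw_i\Big\rVert\le3\norm\xi .
\end{equation}
Set
\begin{equation}\label{e:hard}
\boxed{\ \HH:=\operatorname{span}\{w_i\}\cong\RR^m,\qquad C:=\{x\in\HH:\innp{x,w_i}\le0\text{ for all }i\in I\}.\ }
\end{equation}
The Gram matrix of the normals $u_i=w_i/\norm{w_i}$ has condition number $O(m^6)$. Let $(w_j^*)$ be the basis of $\HH$ dual to $(w_j)$. By \eqref{e:cond}, $\norm{w_j^*}\le m^3$.

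\begin{proposition}\label{p:hard}
There is an absolute constant $c>0$ with the following property for large $m$. Let $\mathcal A_0$ be a set of unit vectors in $\HH$ that can be covered by at most $e^{cm}$ balls of radius $m^{-5}$. Then there are a set $X$ of at most $m^2$ points of norm at most $2$, and a set $\mathcal P\subseteq X\times X$ of at most $m^3$ rigid pairs, such that:
\begin{enumerate}
\item $\norm{x-x'}\le2/m$ for $(x,x')\in\mathcal P$;
\item $X$ contains two points at distance at least $2$ that both project to $0$;
\item condition \eqref{e:top} holds for $\mathcal A=\mathcal A_0\cup-\mathcal A_0$ and $b=m^{-6}/4$.
\end{enumerate}
\end{proposition}
\begin{proof}
\textbf{Step 1: choice of two faces.} For each center $\bar a\in\HH$ of the cover, put
\[
L(\bar a):=\{j\in I:|\innp{\bar a,w_j^*}|>2m^{-2}\}.
\]
Choose $J_1\subseteq\{1,\dots,p\}$ by including each index independently with probability $\frac34$, and let $J_2:=p+J_1$. A fixed set with more than $k$ elements is contained in $J_1$ or in $J_2$ with probability at most $(3/4)^k$. Take $c$ so small that $e^{cm}(3/4)^k\to0$. We can then fix $J_1$ with $|J_1|\ge2p/3$ such that, for all centers,
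\begin{equation}\label{e:sparse}
L(\bar a)\subseteq J_1\ \text{ or }\ L(\bar a)\subseteq J_2\quad\Longrightarrow\quad|L(\bar a)|\le k .
\end{equation}

\textbf{Step 2: the test set.} For $v\in\{\pm e_1,\dots,\pm e_n\}$, take $\lambda$ from Lemma~\ref{l:frame}(iii) with $J=J_1$, and put
\[
x^1_v:=m\sum_{i\le p}\lambda_iw_i=\big(0,v,m^{-2}(\lambda,0)\big),\qquad x^2_v:=m\sum_{i\le p}\lambda_iw_{p+i}=\big(v,0,m^{-2}(0,\lambda)\big).
\]
For $\nu\in\{1,2\}$, define the \emph{cluster of type $\nu$}
\[
X^\nu_v:=\{x^\nu_v\}\cup\{x^\nu_v-m^{-4}w_j^*:j\in I\smallsetminus J_\nu\}.
\]
The points $0$ and $-m^{-4}w_j^*$, $j\notin J_\nu$, belong to $C$, and their active sets contain $J_\nu$. By \eqref{e:kkt}, $\Pro_Cx=x-x^\nu_v$ on $X^\nu_v$.

Let $X$ be the union of the $4n\le m$ clusters, and let $\mathcal P$ consist of all pairs within a cluster. These pairs are rigid. A cluster has at most $m$ points and diameter at most $2/m$. It lies within $2/m$ of $(0,v,0)$ if $\nu=1$, and of $(v,0,0)$ if $\nu=2$. This proves the size bounds and (i). The points $x^1_v$ and $x^1_{-v}$ give (ii).

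\textbf{Step 3: proof of (iii).} Let $a=\sum_j\xi_jw_j\in\mathcal A$, so that $\xi_j=\innp{a,w_j^*}$. Let $x\in X$ satisfy $\innp{a,x}\ge\max_X\innp{a,\cdot}-b$. By symmetry, assume that $x$ is in a cluster of type $1$.

If $|\xi_j|>m^{-2}$ for some $j\notin J_1$, then $\innp{a,\cdot}$ differs by more than $m^{-6}=4b$ at two points of this cluster. One of them is a partner for $x$, as required.

We show that the remaining case cannot occur. Suppose that $|\xi_j|\le m^{-2}$ for all $j\notin J_1$. Choose a center $\bar a$ within $m^{-5}$ of $a$ or of $-a$. The numbers $|\innp{\bar a,w_j^*}|$ and $|\xi_j|$ differ by at most $m^{-2}$. Thus $L(\bar a)\subseteq J_1$, and $|\xi_j|\le3m^{-2}$ outside $L(\bar a)$. By \eqref{e:sparse}, the restriction $\xi'\in\RR^p$ of $\xi$ to $L(\bar a)$ has at most $k$ nonzero entries. By \eqref{e:cond},
\[
a=\big(A\xi',\ m^{-1}B\xi',\ m^{-3}(\xi',0)\big)+O(m^{-3/2}).
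\]
Lemma~\ref{l:frame}(ii) now gives $\norm{\xi'}=O(1)$. Hence
\[
a=(A\xi',0,0)+O(1/m),\qquad\norm{A\xi'}=1+O(1/m).
\]
So $\innp{a,\cdot}=O(1/m)$ on all clusters of type $1$. For a suitable signed coordinate vector $v$, however, $\innp{a,x_v^2}\ge n^{-1/2}-O(1/m)$. For large $m$, this contradicts the choice of $x$.
\end{proof}

\begin{theorem}\label{t:lower}
There is an absolute constant $c>0$ such that, for every sufficiently large even $m$, the cone \eqref{e:hard} has the following properties. Let $\mathcal A_0$ be any set of at most $e^{cm}$ unit vectors or, more generally, any set of unit vectors covered by at most $e^{cm}$ balls of radius $m^{-5}$.
\begin{enumerate}
\item Let $\tau\in\left]0,1\right]$. Every finite composition $T$ of steps with normals in $\pm\mathcal A_0$ and margins at least $\tau$ satisfies
\[
\max_{\norm x\le2}\norm{Tx-\Pro_Cx}>\tau m^{-21}.
\]
\item Let $\mathcal K$ be any real Hilbert space and let $w\in\mathcal K$. Let $(R_k)$ be steps on $\HH\times\mathcal K$ whose normals have their $\HH$-components in $\RR\mathcal A_0\cup\{0\}$. Then, for some $x$ with $\norm x\le2$, the $\HH$-component of $R_k\cdots R_1(x,w)$ does not converge to $\Pro_Cx$.
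\end{enumerate}
\end{theorem}
\begin{proof}
Take $X$, $\mathcal P$ and $b$ from Proposition~\ref{p:hard}, and put $\Delta=4$.

(i): Suppose that the error on $X$ is at most $\varepsilon:=\tau m^{-21}$. A rigid pair loses at most $2\varepsilon$ in length, so it contributes at most $4\varepsilon\norm{x-x'}\le8\varepsilon/m$ to $E(T)$. For large $m$,
\[
E(T)\le8\tau m^{-19}\le\tau m^{-18}/256=\tau b^3/\Delta .
\]
Lemma~\ref{l:test} gives $D(T)\le b$. But the two points in Proposition~\ref{p:hard}(ii) have images within $2\varepsilon$ of each other, so $D(T)\ge2-2\varepsilon$. This is a contradiction.

(ii): Suppose that convergence holds on $X$. As in \eqref{e:rigid}, the distance of every pair in $\mathcal P$ is preserved at every step. We show by induction that $R_k\cdots R_1$ acts on $X\times\{w\}$ as a translation.

Consider the $j$-th set of the next step. If the $\HH$-component of its normal is zero, its projection displaces all current test points by the same vector. Otherwise, by \eqref{e:top}, a highest test point in the direction of that normal has a strictly lower partner. For this pair $h_j>0$, and Lemma~\ref{l:loss} forces $\delta_j=0$. By the first inequality in \eqref{e:osc}, the projection again displaces all test points by the same vector. This completes the induction. Thus $\Pro_C$ is a translation on $X$, contrary to Proposition~\ref{p:hard}(ii).
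\end{proof}

Part (i) places no restriction on the number of steps or on the positions of the halfspaces, which need not contain $C$. The test set depends only on $\mathcal A_0$. Hence, if the steps are drawn at random with these normals and margins, independently of the starting point, some point of $X$ has expected error at least $\tau m^{-23}$.

The explicit formulae for two constraints in \cite{Ouyang}, and their analogues for much larger blocks, do not avoid the bound.

\begin{corollary}\label{c:blocks}
Let $C$ be the cone \eqref{e:hard}. Let $T$ be a composition of projections onto nonempty polyhedra in $\HH$, each defined by at most $cm/(12\log m)$ arbitrary inequalities and equations. If $\max_{\norm x\le2}\norm{Tx-\Pro_Cx}<m^{-21}$, then more than $e^{cm/2}$ different polyhedra occur in $T$.
\end{corollary}
\begin{proof}
By Theorem~\ref{t:upper}(i), each factor is a uniform limit, on any given bounded set, of compositions of halfspace projections with normals in the span of its own normals. Substituting close enough approximations keeps the error below $m^{-21}$. The unit sphere of each span is covered by at most $(3m^5)^{cm/(12\log m)}\le e^{cm/2}$ balls of radius $m^{-5}$. Now apply Theorem~\ref{t:lower}(i) with $\tau=1$.
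\end{proof}

\section{Methods that store an additional vector}\label{s:memory}

We now show that the cone \eqref{e:hard} is hard only for the methods covered by Theorem~\ref{t:lower}.

\subsection*{Dykstra's algorithm}

Linear convergence of Dykstra's algorithm on polyhedra is known \cite{DH}. The usual coordinate descent argument gives the explicit rate needed for our comparison.

\begin{fact}
Let the $u_i$ be linearly independent, and let $G$ have condition number $\chi$. After $k$ sweeps of Dykstra's algorithm from $x$, the iterate $x_k$ satisfies
\[
\norm{x_k-\Pro_Cx}^2\le\big(1+1/(m\chi^2)\big)^{-k}d_C(x)^2 .
\]
\end{fact}
\begin{proof}
The iterates are $x-U\lambda$, where $\lambda$ starts at $0$ and undergoes cyclic coordinate minimization of $F(\lambda):=\frac12\innp{\lambda,G\lambda}-\innp{\lambda,y(x)}$ over $\RR^m_+$ \cite{Hildreth}. Let $g$ be the least eigenvalue of $G$, and let $F_*$ be the constrained minimum.

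A sweep $\lambda\mapsto\lambda'$ lowers $F$ by at least $\frac g2\norm{\lambda'-\lambda}^2$. The vector $(\sum_{j>i}G_{ij}(\lambda_j'-\lambda_j))_i$ is a subgradient of the constrained objective at $\lambda'$, and its norm is at most $\sqrt m\,\chi g\norm{\lambda'-\lambda}$. Strong convexity gives $F(\lambda')-F_*\le m\chi^2(F(\lambda)-F(\lambda'))$. Finally, $F(\lambda)-F_*\ge\frac12\norm{x-U\lambda-\Pro_Cx}^2$, with equality at $\lambda=0$.
\end{proof}

For \eqref{e:hard}, accuracy $\varepsilon$ on the ball of radius $2$ therefore takes $m^{O(1)}\log(1/\varepsilon)$ projections.

\subsection*{Steps in the doubled space}

The next construction is an anchored iteration in the manner of Browder and Halpern \cite{Browder,Halpern}, with a slowly moving anchor. It shows that exact convergence in Theorem~\ref{t:lower}(ii) cannot be replaced by approximation.

\begin{proposition}
Let $\dim\HH=d<\infty$, $0\in C$ and $0<\varepsilon<1$. There is a composition $T$ of $d$ relaxed hyperplane projections and $m$ halfspace projections on $\HH\times\HH$, and an integer $k=O(m\kappa^2\varepsilon^{-7})$, such that the first component of $T^k(x,0)$ is within $8\varepsilon$ of $\Pro_Cx$ whenever $\norm x\le1$.
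\end{proposition}
\begin{proof}
Put $\mu:=(1-q)\varepsilon^4/3$, $h:=\varepsilon^2\mu$ and $Q:=\Pro_{W_m(0)}\cdots\Pro_{W_1(0)}$. Write points of $\HH\times\HH$ as $(x,\varepsilon z)$.

First apply the projection onto the subspace $\{z=x\}$, relaxed by the factor $(1+\varepsilon^2)\mu\le1$. This is a product of $d$ relaxed projections onto hyperplanes with orthogonal normals. Then project onto the halfspaces $\HH\times\varepsilon W_i(0)$ in order. The resulting iteration is
\[
x_{k+1}=x_k-h(x_k-z_k),\qquad z_{k+1}=Q\big(z_k+\mu(x_k-z_k)\big),\qquad z_0=0 .
\]
Both sequences stay in the unit ball.

For $\norm x\le1$, let $\zeta=\zeta(x)$ be the fixed point of the contraction $z\mapsto Q(z+\mu(x-z))$. It lies in the unit ball and is a nonexpansive function of $x$. Put $\bar x:=\Pro_Cx$. Lemma~\ref{l:sweep} and the convexity of $d_C$ give $d_C(\zeta)\le\mu/(1-q)$. Squaring the inequality $\norm{\zeta-\bar x}\le\norm{\zeta+\mu(x-\zeta)-\bar x}$ gives
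\[
\norm{\zeta-\bar x}^2\le\innp{\zeta-\bar x,x-\bar x}+2\mu\le d_C(\zeta)+2\mu\le\varepsilon^4 .
\]
The numbers $e_k:=\norm{z_k-\zeta(x_k)}$ satisfy $e_0\le1$ and $e_{k+1}\le(1-\mu)e_k+2h$. Therefore $\norm{z_k-\Pro_Cx_k}\le(1-\mu)^k+3\varepsilon^2$.

Compare $x_k$ with the $k$-th iterate at $x_0$ of the nonexpansive map $(1-h)\Id+h\Pro_C$. That iterate is $\Pro_Cx_0+(1-h)^k(x_0-\Pro_Cx_0)$, so
\[
\norm{x_k-\Pro_Cx_0}\le(1-h)^k+\varepsilon^2+3hk\varepsilon^2 .
\]
Take $k=\lceil1/(h\varepsilon)\rceil$ and use $1-q\ge1/(2m\kappa^2)$.
\end{proof}

For \eqref{e:hard}, the bound \eqref{e:cond} allows $\kappa=O(m^{7/2})$, so this count is polynomial in $m$ and $1/\varepsilon$.

\section{Conclusion and future work}

Compositions of halfspace projections can compute the projection onto every polyhedron, on bounded sets and at a linear rate. Translates of the given halfspaces suffice near the polyhedron exactly when there is an admissible vector. In general, exponentially many normals are needed, while one stored vector reduces the cost of approximation to a polynomial.

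Three questions remain. First, for independent normals with a sufficiently large polynomial bound on the condition number, the worst-case number of normals lies between $e^{cm}$ and $e^{O(m^2\log m)}$. We do not know the true order, or whether it is bounded in terms of $m$ alone without a bound on the condition number. Second, we have settled approximation with no extra variables and with $m$ of them, but not the range in between. Third, our lower bounds concern steps fixed in advance or drawn independently of the iterate. Greedy control and extrapolated step lengths need not be nonexpansive and are not covered.

\begin{thebibliography}{99}\small
\bibitem{ABC} S.~Adly, L.~Bourdin and F.~Caubet, On a decomposition formula for the proximal operator of the sum of two convex functions, arXiv:1707.08509.
\bibitem{BBHK} H.~H. Bauschke, R.~S. Burachik, D.~B. Herman and C.~Y. Kaya, On Dykstra's algorithm: finite convergence, stalling, and the method of alternating projections, arXiv:2001.06747.
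\bibitem{BOW} H.~H. Bauschke, H.~Ouyang and X.~Wang, Best approximation mappings in Hilbert spaces, arXiv:2006.02644.
\bibitem{Browder} F.~E. Browder, Convergence of approximants to fixed points of nonexpansive nonlinear mappings in Banach spaces, \emph{Arch. Rational Mech. Anal.} 24 (1967), 82--90.
\bibitem{DS} K.~R. Davidson and S.~J. Szarek, Local operator theory, random matrices and Banach spaces, in \emph{Handbook of the Geometry of Banach Spaces}, Vol.~I, North-Holland, 2001, 317--366.
\bibitem{DI} A.~R. De Pierro and A.~N. Iusem, A finitely convergent ``row-action'' method for the convex feasibility problem, \emph{Appl. Math. Optim.} 17 (1988), 225--235.
\bibitem{DH} F.~Deutsch and H.~Hundal, The rate of convergence of Dykstra's cyclic projections algorithm: the polyhedral case, \emph{Numer. Funct. Anal. Optim.} 15 (1994), 537--565.
\bibitem{DGL} L.~Devroye, L.~Gy\"orfi and G.~Lugosi, \emph{A Probabilistic Theory of Pattern Recognition}, Springer, 1996.
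\bibitem{Dykstra} R.~L. Dykstra, An algorithm for restricted least squares regression, \emph{J. Amer. Statist. Assoc.} 78 (1983), 837--842.
\bibitem{Halpern} B.~Halpern, Fixed points of nonexpanding maps, \emph{Bull. Amer. Math. Soc.} 73 (1967), 957--961.
\bibitem{Hildreth} C.~Hildreth, A quadratic programming procedure, \emph{Naval Res. Logist. Quart.} 4 (1957), 79--85.
\bibitem{Hoffman} A.~J. Hoffman, On approximate solutions of systems of linear inequalities, \emph{J. Res. Nat. Bur. Standards} 49 (1952), 263--265.
\bibitem{KKM} B.~Knaster, C.~Kuratowski and S.~Mazurkiewicz, Ein Beweis des Fixpunktsatzes f\"ur $n$-dimensionale Simplexe, \emph{Fund. Math.} 14 (1929), 132--137.
\bibitem{ML} W.~D. Morris and J.~Lawrence, Geometric properties of hidden Minkowski matrices, \emph{SIAM J. Matrix Anal. Appl.} 10 (1989), 229--232.
\bibitem{MFS} D.~Murari, T.~Furuya and C.-B. Sch\"onlieb, Universal approximation by 1-Lipschitz networks: the vector-valued case, arXiv:2612.03560.
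\bibitem{Ouyang} H.~Ouyang, Projecting onto intersections of halfspaces and hyperplanes, arXiv:2006.06995.
\bibitem{PC} J.-S. Pang and R.~Chandrasekaran, Linear complementarity problems solvable by a polynomially bounded pivoting algorithm, \emph{Math. Programming Stud.} 25 (1985), 13--27.
\bibitem{Schrijver} A.~Schrijver, \emph{Theory of Linear and Integer Programming}, Wiley, 1986.
\bibitem{YM} K.~Yang and K.~G. Murty, New iterative methods for linear inequalities, \emph{J. Optim. Theory Appl.} 72 (1992), 163--185.
\end{thebibliography}

\end{document}
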